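# Locating least-distant planes in space: halving planes of points on a polynomial grid

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the problem of finding a plane $H$ in $\mathbb R^3$ which minimizes

$$f(H)=\sum_{m=1}^M d(Ex_m,H),$$

where $d$ is derived from a norm and the existing facilities $Ex_1,\dots,Ex_M$ have equal weights. The candidates for an optimal plane are the halving planes of the facilities.

We prove that for all fixed $K,\varepsilon>0$, any $M$ points in general position with integer coordinates bounded by $M^K$ have $O(M^{12/5+\varepsilon})$ halving planes. For such point sets this lowers the exponent $5/2$ of Sharir, Smorodinsky and Tardos by almost $1/10$. Under the same bound on the coordinates, and without general position, a median plane for any norm can then be found in expected time $O(M^{12/5+\varepsilon})$, counting one evaluation of the dual norm as one step.

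## 1 Introduction

Schöbel [Sch96] showed that for every norm in the plane some median line passes through two existing facilities, and that every median line leaves at most half of the weight on each side. She proposed to use these two properties to reduce the number of lines that have to be examined. Both properties carry over to higher dimensions [MS98]. Locating a median hyperplane for arbitrary norms thus leads to a counting question: how many candidates are there? We study this question in three-dimensional space.

Let $\gamma$ be a norm on $\mathbb R^3$ with dual norm $\gamma^\circ$. For $H=\{z:\langle u,z\rangle=\beta\}$ the objective function is

$$f(H)=\frac{1}{\gamma^\circ(u)}\sum_{m=1}^M|\langle u,Ex_m\rangle-\beta| .\tag{1}$$

A minimizer is called a *median plane*.

We write points as $(x,y)$ with $x\in\mathbb R^2$ and vertical coordinate $y$. A set $P$ is in *general position* if no four of its points are coplanar and no three lie on a vertical plane. The plane $y=\langle s,x\rangle+\beta$ has *slope* $s\in\mathbb R^2$, and its *rank* is the number of points of $P$ strictly below it. A *triangle* of $P$ is spanned by three points of $P$, and has the slope and rank of its plane. Its plane is *halving* if the numbers of points on the two sides differ by at most one. A *band of width $w$* is a set of $w$ consecutive integers. A triangle *belongs to* a band if its rank does.

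**Theorem 1** *For all $K,\varepsilon>0$ there is a constant $C$ with the following property. Let $P\subset\mathbb Z^3$ consist of $n$ points in general position, let $1\le w\le n$, and let all coordinates have absolute value at most $(n/w)^K$. Then at most*

$$C\,w^3\,(n/w)^{12/5+\varepsilon}$$

*triangles belong to any band of width $w$. In particular, if the coordinates are bounded by $n^K$, there are $O(n^{12/5+\varepsilon})$ triangles of each rank.*

Section 2 reviews earlier results and lists the tools we use. Theorem 1 is proved in Section 3. Section 4 applies it to the location problem.

## 2 Known results for lines and planes

### 2.1 Median planes

For every norm, and facilities which are not coplanar, the following statements hold [MS98].

**Med1:** Some median plane passes through three affinely independent facilities.

**Med2:** Every median plane has at most $M/2$ facilities in each of its open halfspaces.

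For the Euclidean norm, algorithms which enumerate such planes are described in [HIIRY93] and [KM93].

### 2.2 Halving lines and halving planes

In the plane, Dey [Dey98] proved the bound $O(n^{4/3})$ for the number of halving lines. A nonquantitative improvement of the exponent is given in [Ope26].

In space, the first bound with an exponent below $3$ is due to Bárány, Füredi and Lovász [BFL90]. Later bounds were $O(n^{8/3})$ [DE94] and $O(n^{5/2})$ [SST01]. The recent preprint [Pre26], which also counts triangles in bands of ranks, gives $O(n^{5/2-\varepsilon_0})$ for a constant $\varepsilon_0>0$. These bounds hold for arbitrary real coordinates, which Theorem 1 does not cover.

For *dense* sets, in which the ratio of the largest to the smallest distance is $O(n^{1/3})$, the bound $O(n^{7/3})$ is known [EVW97]. On the grids of Theorem 1 this ratio can be any fixed power of $n$. Tóth [Tót01] constructed sets with $n^2e^{\Omega(\sqrt{\log n})}$ halving planes.

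### 2.3 Tools

We use three published results.

**Levels** [Dey98]: In a simple arrangement of $m$ lines, $w$ consecutive levels have $O(m^{4/3}w^{2/3})$ vertices in total.

**Zones** [ESS93]: In an arrangement of $k$ planes in $\mathbb R^3$, the cells whose closures meet a given plane have $O(k^2)$ vertices in total.

**Thin triangles** [BH99, III.H.1]: In the hyperbolic plane, if $\operatorname{dist}(a,f)+\operatorname{dist}(f,b)\le\operatorname{dist}(a,b)+\eta$, then $f$ is within $\eta/2+O(1)$ of the geodesic segment from $a$ to $b$.

## 3 Counting halving planes

The known bounds use a lemma of Lovász [Lov71, BFL90]: a line crosses only $O(n^2)$ triangles of a given rank. We first extend this lemma to paths, for triangles with restricted slopes. If the same points carry many triangles near each of three well-separated slopes, an Erdős–Szekeres argument produces a path with many crossings. This gives the exponent $12/5$. The remaining work is to find three such slopes inside a nearly extremal configuration.

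### 3.1 Steep paths

**Definition 1** *Let $\Omega$ be a convex set of slopes with non-empty interior. A polygonal path is* $\Omega$-steep *if $y-\langle s,x\rangle$ increases strictly along it for every $s\in\Omega$.*

**Lemma 1** *Let $P$ be a set of at most $m$ points in general position, and fix a band of width $w$. An $\Omega$-steep path meets the relative interiors of at most $m^2w$ triangles of the band with slope in $\Omega$.*

<u>Proof:</u> Shrink $\Omega$ to a polygon which still contains the slopes of these triangles. Steepness is now an open condition, so we may assume that the path misses all lines spanned by $P$.

The path meets each plane with slope in $\Omega$ at most once. If it meets the plane of such a triangle $e$, call the intersection point $z_e$. Choose $s_0\in\Omega$, different from the slopes of all triangles, such that no plane of slope $s_0$ through a point $z_e$ meets $P$.

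Call an ordered pair $(p,q)$ *active* at a point $z$ of the path if

1. the plane through $z,p,q$ has slope in $\Omega$,
2. $p$ is above and $q$ is below the plane of slope $s_0$ through $z$,
3. in the projection to the $x$-plane, $z$ is to the left of the directed line $pq$.

Each pair is active on a connected part of the path. Indeed, let $z_1,z_2,z_3$ occur in this order, with $z_1$ and $z_3$ satisfying condition 1. Then $z_2$ is above the plane through $z_1,p,q$ and below the plane through $z_3,p,q$. It lies on a convex combination of these planes, so it satisfies condition 1 too. While condition 1 holds, the path cannot meet the vertical plane through $pq$, since it misses the line $pq$. Hence condition 3 does not change. Condition 2 defines an interval by steepness.

For a triangle $e$ with side $pq$, put $\chi(p,q,e)=1$ if its third vertex projects to the left of $pq$, and $\chi(p,q,e)=-1$ otherwise. The plane of slope $s_0$ through $z_e$ cuts the plane of $e$ in a line. The sides of $e$ which are active at $z_e$ are those that cross one particular ray of this line starting at $z_e$. A side has $\chi=1$ if the ray leaves $e$ there, and $\chi=-1$ if it enters. Therefore

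$$\sum_{(p,q)\text{ side of }e,\text{ active at }z_e}\chi(p,q,e)=\begin{cases}1&\text{if }z_e\in e,\\0&\text{otherwise.}\end{cases}\tag{2}$$

Now fix $(p,q)$ and rotate a non-vertical plane about $pq$ so that its left half rises. At a triangle of rank $j$, the rank of the plane changes from $j$ to $j+1$ if $\chi=1$, and from $j+1$ to $j$ if $\chi=-1$. So the signs of the triangles of rank $j$ alternate.

The planes through $pq$ that are met while $(p,q)$ is active form an interval of this rotation. When (2) is summed over the band, each ordered pair thus contributes at most $w$. q.e.d.

### 3.2 Three slopes

Let $s_1,s_2,s_3$ be the vertices of an equilateral triangle inscribed in the unit circle. An *anchored* triangle has one distinguished vertex, its *anchor*. Angles of triangles are always measured in the projection to the $x$-plane.

Let $\Lambda\ge2$, and consider a triangle whose angle at the anchor $p$ is at least $1/\Lambda$. Its *base* is the ordered pair $(q,q')$ of the other vertices, where $q$ is the one nearer to $p$ in projection. Choose orthonormal coordinates in which the projections are

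$$q=(0,0),\qquad q'=(\ell,0),\qquad p=(\xi,\pm h),\qquad h>0,\ \ \xi\le\ell/2 .$$

The angle at $p$ is at most $\ell/h$, and it is at most $h/|\xi|$ if $\xi<0$. Hence

$$h\le\Lambda\ell,\qquad \xi\ge-\Lambda h.\tag{3}$$

Put $a=\max\{\xi,h/(2\Lambda)\}$, so that $a\le\ell/2$. The *type* of the triangle is $(\lfloor\log_2h\rfloor,\lfloor\log_2a\rfloor)$.

**Lemma 2** *Let $P$ be a set of at most $m$ points in general position. Consider a family of anchored triangles in a band of width $w$, with angles at least $1/\Lambda$ at their anchors and with at most $L$ types. Suppose that $c$ points each anchor, for every $i\in\{1,2,3\}$, at least $D$ triangles with slope within $1/10$ of $s_i$. Then*

$$cD\le(\Lambda L\log m)^{O(1)}\,m^{12/5}w^{3/5}.$$

<u>Proof:</u> In this proof $\lesssim$ hides factors $(\Lambda L\log m)^{O(1)}$. By pigeonholing, at the cost of such a factor, we may assume that there are three families $\mathcal F_1,\mathcal F_2,\mathcal F_3$ as follows. The triangles of $\mathcal F_i$ have a single type and slopes within $1/10$ of $s_i$, and each of the $c$ points anchors exactly $D$ of them. Let $d_i$ be the power of two with $d_i\le h<2d_i$ on $\mathcal F_i$. We may assume that $d_3$ is the largest.

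*Claim.* Let $e,e'\in\mathcal F_i$ have the same base, where $e=e'$ is allowed, and let $p$ be the anchor of $e$. Then $e'$ has a piece of projected area $d_i^2/(16\Lambda^3)$ within distance $10\Lambda d_i$ of $p$.

To see this, use the coordinates above, and mark the parameters of $e'$ by primes. Consider the vertical extent, in these planar coordinates, of the projection of $e'$ at an abscissa $t\in[a/2,a]$. If $t\le\xi'$, it is $h't/\xi'\ge d_i/4$, because $\xi'\le a'<2a$. If $t>\xi'$, then by (3) it is

$$h'\,\frac{\ell-t}{\ell-\xi'}\ \ge\ \frac{d_i}{2(1+\Lambda^2)}\ \ge\ \frac{d_i}{4\Lambda^2}.$$

Since $a\ge d_i/(2\Lambda)$, the projection of $e'$ contains a rectangle of height $d_i/(4\Lambda^2)$ standing on the interval $[a-d_i/(4\Lambda),a]$ of the base. By (3), this interval is within $4\Lambda d_i$ of the projection of $p$. Both planes contain the base and have slopes of length at most $1.1$. The claim follows.

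Call a base *light* for $\mathcal F_i$ if it carries fewer than $cD/(12m^2)$ triangles of $\mathcal F_i$. Fewer than $cD/12$ triangles of $\mathcal F_i$ have a light base. So at least $c/2$ points are *good*, meaning that in each of the three families at least $D/2$ of their triangles have a base which is not light.

Divide space into cubes of side $d_3$. Group the cubes dyadically by their numbers of good points, and then restrict to a sparse sublattice of cubes. We obtain $N$ cubes, each containing $\gtrsim c/N$ good points, at mutual distances at least $2200\Lambda d_3$. Choose one good point in each as its *representative*.

Let $z$ be a representative. Apply the claim and average over vertical lines. The ball of radius $11\Lambda d_3$ about $z$ then contains

* for each $i$, a vertical segment crossing $\gtrsim D\cdot cD/m^2$ triangles of $\mathcal F_i$;
* a vertical segment crossing $\gtrsim D\cdot c/N$ triangles of $\mathcal F_3$.

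For the first statement, use all triangles which share a base with a triangle anchored at $z$, and average over a disc of radius $10\Lambda d_i$. For the second, use the triangles of $\mathcal F_3$ anchored in the cube of $z$.

Put $g_i(x,y)=y-\langle s_i,x\rangle$. For distinct representatives write $z\prec_iz'$ if $g_i(z'-z)\ge|z'-z|/2$. This is a partial order. Since $\sum_ig_i(v)^2\ge\frac32|v|^2$ for all $v\in\mathbb R^3$, any two representatives are comparable in one of the three orders.

Let $k_i$ be the size of a longest chain in $\prec_i$. As in the Erdős–Szekeres theorem [ES35], label each representative by the sizes of the longest chains ending there in the three orders. The labels are distinct, so

$$N\le k_1k_2k_3 .$$

Take a longest chain in $\prec_i$, and one of the vertical segments at each of its members. Traverse these segments upwards and join consecutive ones by straight segments. A joining segment differs from the corresponding vector $z'-z$ by at most $22\Lambda d_3\le|z'-z|/100$. Hence the path is steep for the disc of radius $1/10$ about $s_i$. Lemma 1 gives

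$$k_i\,\frac{cD^2}{m^2}\lesssim m^2w\quad(i=1,2),\qquad k_3\,\frac{cD}{N}\lesssim m^2w .$$

Consequently

$$cD\ \lesssim\ m^2w\,k_1k_2\ \lesssim\ m^2w\left(\frac{m^4w\,c}{(cD)^2}\right)^2 .$$

Since $c\le m$, we get $(cD)^5\lesssim m^{12}w^3$. q.e.d.

With a single segment in place of a chain, this count gives the exponent $5/2$ of [SST01]. The next lemma will supply the three slopes.

**Lemma 3** *Let $\mathcal K$ be a finite family of compact convex sets of area at least $\alpha>0$, contained in a convex set of area $\alpha_0$. Suppose that almost every line meets at most $\sigma$ of them, and that $|\mathcal K|>C_0\,\sigma\log(2\alpha_0/\alpha)$ for a suitable absolute constant $C_0$. Then there are three sets of $\mathcal K$ and an affine map $\phi$ which sends the $i$-th set into the disc of radius $1/10$ about $s_i$. Moreover, $\phi^{-1}(s_i)$ lies in the $i$-th set, and these three points span an area of at least $\alpha/60$.*

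<u>Proof:</u> By John's theorem we can normalize the convex hull of the family so that it lies between concentric discs of radii $1$ and $2$. Let $\theta$ be a small absolute constant. By Crofton's formula the perimeters of the sets sum to at most $4\pi\sigma$. So only $O(\sigma)$ sets have diameter greater than $\theta$. Remove them.

If the area of the hull has dropped by more than half, normalize again and repeat. This can happen only $\log_2(\alpha_0/\alpha)$ times while the family is non-empty. For large $C_0$ the process therefore stops with a non-empty family.

Choose a point in each remaining set. The hull of these points has area at least $\pi/2-O(\theta)\ge1$, so three of them span an area of at least $1/4$. This is more than $1/60$ of the area of any remaining set. The affine map sending the three points to $s_1,s_2,s_3$ has Lipschitz constant $O(1)$. For small $\theta$ it has the required property. q.e.d.

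### 3.3 Decomposing a band

We identify the plane $y=\langle s,x\rangle+\beta$ with the point $(s,\beta)$ of *dual space*. The planes through a point $p\in P$ form a plane $p^*$ there. Triangles become the vertices of the arrangement of the planes $p^*$, and the rank of a dual point is the number of planes $p^*$ below it. The *shadow* of a set in dual space is its projection to the plane of slopes.

For a closed tetrahedron $\Delta$ in dual space let $P_\Delta=\{p\in P:p^*\cap\Delta\ne\emptyset\}$. Inside $\Delta$, the ranks with respect to $P$ and $P_\Delta$ differ by a constant.

The first part of the next lemma is a standard use of random sampling, see [CS89]. The notation $\tilde O$ hides powers of $\log n$.

**Lemma 4** *Let $P$ be a set of $n$ points in general position, with $n$ large. Let $|P_\Delta|\le m\le n$ and $2\le r\le m/\log^2n$. Let $\mathcal B$ be a band of width at most $m/r$, and let $\mathcal B^+$ be this band extended by $\lfloor m/r\rfloor$ on each side. Let $V$ be the number of vertices in the interior of $\Delta$ with rank in $\mathcal B^+$.*

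*(a) The points of $\Delta$ with rank in $\mathcal B$ can be covered by $\tilde O(r^2+V(r/m)^3)$ tetrahedra $\Delta'\subset\Delta$ with disjoint interiors and $|P_{\Delta'}|\le m/r$. We call them the children of $\Delta$.*

*(b) Let $\lambda\ge1$. Suppose that $N_0$ tetrahedra, each met by at most $\lambda m/r$ planes, cover the points of $\Delta$ with rank in $\mathcal B^+$. Then we can declare $\tilde O(r^2+N_0\lambda^2)$ children exceptional, such that almost every line meets the shadows of only $\tilde O(\lambda r^{4/3})$ of the others.*

<u>Proof:</u> (a) Sample each plane meeting $\Delta$ independently with probability $C_1r\log n/m$, for a large constant $C_1$. Only $n^{O(1)}$ sets of planes arise as the set of planes meeting an open or closed simplex. By the inequalities of Chernoff and Markov there is a sample with the following properties.

* Every open tetrahedron missed by the sample is met by at most $m/(2r)$ of the planes.
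* For every $\mu\ge1$, a simplex met by at most $\mu m/r$ of the planes is met by $O(\mu\log n)$ sample planes.
* Only $\tilde O(V(r/m)^3)$ of the $V$ vertices are vertices of the sample.

The sample cuts $\Delta$ into closed convex cells. A plane which meets a tetrahedron but not its interior contains one of its corners, and there are at most $12$ such planes. So every tetrahedron inside a cell is met by at most $m/r$ planes. In particular, the ranks in a cell differ by at most $m/r$.

Keep the cells which contain a point with rank in $\mathcal B$. All their points have rank in $\mathcal B^+$. Triangulate each kept cell by coning from one vertex, using a number of tetrahedra proportional to its number of vertices. There are $\tilde O(r^2)$ vertices on the boundary of $\Delta$, and every vertex lies in at most eight cells. This proves (a).

(b) Call a kept cell *large* if it has more than $C_2\lambda\log n$ facets, for a large constant $C_2$. The children in large cells are the exceptional ones.

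Each of the $N_0$ tetrahedra is met by $O(\lambda\log n)$ sample planes, so none of them contains a large cell. Let $v$ be a vertex of a large cell in the interior of $\Delta$. It lies in one of these tetrahedra, say $\Delta_0$, and the cell meets the boundary of $\Delta_0$. In the arrangement of the sample planes meeting $\Delta_0$, the vertex $v$ thus belongs to the zone of a facet plane of $\Delta_0$. By the result on zones there are $\tilde O(N_0\lambda^2)$ such vertices. This bounds the number of exceptional children.

Now let $\Pi$ be the vertical plane in dual space over a generic line of slopes. The planes $p^*$ cut $\Pi$ in a simple line arrangement. Repeat the construction of (a) in the polygon $\Pi\cap\Delta$, for the band $\mathcal B^+$ and with a new sample. By the result on levels, the points of $\Pi\cap\Delta$ with rank in $\mathcal B^+$ are covered by

$$\tilde O\big(r+m^{4/3}(m/r)^{2/3}(r/m)^2\big)=\tilde O(r^{4/3})$$

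two-dimensional simplices, each met by at most $m/r$ planes. Each of them is met by $O(\log n)$ planes of the original sample, so it meets $\tilde O(1)$ cells. Hence $\Pi$ meets $\tilde O(r^{4/3})$ kept cells. A cell which is not large contains $\tilde O(\lambda)$ children. q.e.d.

### 3.4 Frames

Lemma 3 changes the coordinates, and the vertex at which a triangle has a large angle depends on the coordinates. We need to control this dependence.

**Definition 2** *A* frame *is a Euclidean norm on the $x$-plane, up to scaling. The distance of two frames is the logarithm of the condition number of the identity map between them.*

With this distance the frames form a hyperbolic plane. Angles in two frames at distance $\eta$ differ by a factor of at most $e^\eta$.

The John ellipse of the shadow of a tetrahedron defines a Euclidean norm on slopes. We call its dual norm the *frame of the tetrahedron*. If one shadow contains another and their areas are $\alpha_0\ge\alpha$, then the two frames are at distance at most

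$$\log(\alpha_0/\alpha)+O(1).\tag{4}$$

Indeed, normalize the larger John ellipse to the unit disc. The axes of the other ellipse then have length $O(1)$, and their product is at least a constant times $\alpha/\alpha_0$.

**Lemma 5** *Let $f_0,\dots,f_b$ be frames with $\sum_k\operatorname{dist}(f_k,f_{k+1})\le\operatorname{dist}(f_0,f_b)+\eta$. For every triangle there are vertices $p,p'$ and an index $k_0\le b+1$ such that the angle in $f_k$ is at least $e^{-2\eta-O(1)}$ at $p$ for $k<k_0$, and at $p'$ for $k\ge k_0$.*

<u>Proof:</u> Let $f'_k$ be the point on the geodesic segment from $f_0$ to $f_b$ at distance $\sum_{i<k}\operatorname{dist}(f_i,f_{i+1})$ from $f_0$, or $f_b$ if this sum is too large. The result on thin triangles gives $\operatorname{dist}(f_k,f'_k)\le2\eta+O(1)$. It therefore suffices to obtain angles at least $\pi/4$ in the frames $f'_k$.

In suitable linear coordinates $(t,u)$, these frames are given by the forms $e^{\tau}t^2+e^{-\tau}u^2$, with $\tau$ non-decreasing in $k$. Let $p'$ be a middle vertex in the order of $t$, and $p$ a middle vertex in the order of $u$.

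For every $\tau$, one of the angles at $p,p'$ is at least $\pi/4$. If some angle is obtuse, its vertex is strictly in the middle for one coordinate, so it is $p$ or $p'$. If $p=p'$, the angle there is at least $\pi/2$. In the remaining case at most one angle is below $\pi/4$.

The angle at $p'$ is either at least $\pi/2$ for all $\tau$, or it is the sum of the angles which its two sides make with the $u$-axis. This sum is non-decreasing in $\tau$. Let $k_0$ be the first index at which the angle at $p'$ is at least $\pi/4$, and $k_0=b+1$ if there is none. q.e.d.

We also need a standard regularization.

**Lemma 6** *Let $j$ partitions of a finite set $E$ be given, with $j$ fixed. There is a subset of size at least $|E|/\log^{O(1)}|E|$ on which, for each partition, all non-empty classes have the same size up to a factor $\log^{O(1)}|E|$.*

<u>Proof:</u> By pigeonholing, find a subset $E_1$ of the required size and numbers $\kappa_1,\dots,\kappa_j$ such that each element of $E_1$ lies in a class of the $i$-th partition of size in $[\kappa_i,2\kappa_i)$. At most $|E|/\kappa_i$ classes of this partition meet $E_1$. Repeatedly delete any class with fewer than $\kappa_i|E_1|/(2j|E|)$ remaining elements. At most half of $E_1$ is deleted. q.e.d.

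### 3.5 Proof of Theorem 1

Call an exponent *admissible* if Theorem 1 holds for every $K$ with this exponent in place of $12/5+\varepsilon$. The exponent $3$ is admissible. Let $g$ be the infimum of the admissible exponents, and suppose that $g>12/5$.

Fix a small $\varepsilon>0$. There are a number $K$ and a sequence of point sets with bands $\mathcal B$ of width $w$, such that $\rho=n/w\to\infty$, the coordinates are bounded by $\rho^K$, and at least $w^3\rho^{g-\varepsilon}$ triangles belong to $\mathcal B$. Note that $n\le(2\rho^K+1)^3$, so powers of $\log n$ are $\rho^{o(1)}$.

A constant $A=A(K)$ is defined in Step 2. Choose an integer $b$ which is large in terms of $A$ and $\varepsilon$, and an integer $I\ge A/\varepsilon$. Put

$$J=b^I,\qquad r=\rho^{1/(2J)},\qquad m_j=nr^{-j}.$$

The numbers $\varepsilon,K,A,b,I$ stay fixed as $\rho\to\infty$. We pass to subsequences so that the finitely many exponents defined below converge. Constants in the terms $O(\varepsilon b)$ and $O(\sqrt\varepsilon)$ are absolute.

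The definition of $g$ has the following consequence. Let $Q$ be a fixed positive power of $\rho$, and let $m\ge Q$.

$(*)$ *For any subset of at most $m$ points, at most $(m/Q)^3Q^{g+o(1)}$ triangles belong to a band of width $O(m/Q)$.*

If the ratio of the number of points to the width is at most $\sqrt Q$, this follows by counting all triples. Otherwise the coordinates are bounded by a fixed power of this ratio, and every exponent greater than $g$ is admissible.

**Step 1: A tree of tetrahedra.** Start with a tetrahedron of diameter $\rho^{O(K)}$ containing all vertices of the arrangement. Apply Lemma 4 recursively down to depth $J$. A node $\Delta$ of depth $j$ has $|P_\Delta|\le m_j$. By $(*)$ it has at most $r^{g+o(1)}$ children.

In part (b) of the lemma take $\lambda=r^{1/100}$. Part (a), applied to $\mathcal B^+$ with $r/\lambda$ in place of $r$, gives $N_0\le(r/\lambda)^{g+o(1)}$. Since $g-2>2/5$, every node has at most $r^{g-1/250+o(1)}$ exceptional children. For large $\rho$, almost every line meets the shadows of at most $r^{1.35}$ of its other children.

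Assign each triangle of $\mathcal B$ to one path from the root to depth $J$ whose nodes contain it.

**Step 2: Regularization.** Three non-collinear slopes of triangles span an area of at least $\rho^{-O(K)}$, because the coordinates are integers. Consider a node of depth $j$ whose shadow is smaller than this. All its triangles have collinear slopes, so they are parallel to one direction. Each of them is determined by a side not parallel to that direction, so there are at most $m_j^2$.

Such nodes contain at most

$$\sum_{j\le J}r^{gj+o(1)}m_j^2\le n^2\rho^{(g-2)/2+o(1)}$$

triangles in total. This is negligible compared with $w^3\rho^{g-\varepsilon}=n^2w\rho^{g-2-\varepsilon}$, and we discard these triangles.

By pigeonholing, at the cost of a factor $\rho^{o(1)}$, we may assume that all remaining paths agree in the following data:

* the depths at which they use an exceptional child,
* the area of the shadow at each depth, up to a factor $2$,
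* the distance between the frames at any two depths, up to an additive $1$.

Apply Lemma 6 to the partitions of the triangles by their nodes of depth $0,\dots,J$. From now on we keep only the nodes which are still used.

Every node of depth $j$ now has $r^{g-\delta_j+o(1)}$ children, with $\delta_j\ge0$. The area of the shadow drops by a factor $r^{a_j+o(1)}$ from depth $j$ to depth $j+1$, with $a_j\ge 0$. By $(*)$, a node of depth $J$ contains at most $w^3\rho^{g/2+o(1)}$ triangles of $\mathcal B$. So there are at least $\rho^{g/2-\varepsilon-o(1)}$ such nodes. All areas lie between $\rho^{-O(K)}$ and $\rho^{O(K)}$. Hence

$$\sum_j\delta_j\le2\varepsilon J,\qquad\sum_ja_j\le AJ,\tag{5}$$

where $A$ depends only on $K$.

If the children of the nodes of depth $j$ are exceptional, then $\delta_j\ge1/250$. In either case, almost every line meets the shadows of at most

$$r^{1.35+1000\delta_j}\tag{6}$$

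children of a node of depth $j$.

**Step 3: A block in which the frames move almost along a geodesic.** This step is a form of coarse differentiation, as in [EFW12]. Along a path, sum the distances between consecutive frames at the depths $0,b^i,2b^i,\dots,J$. Divide by $\log r$ and call the limit $\ell_i$.

By (4), (5) and the triangle inequality, $AJ\ge\ell_0\ge\ell_1\ge\dots\ge\ell_I\ge0$. So there is an $i<I$ with $\ell_i-\ell_{i+1}\le\varepsilon J$.

Divide the depths into *blocks* of length $b^{i+1}$. Each block consists of $b$ *steps* of length $b^i$. Put $R=r^{b^i}$. By Markov's inequality some block satisfies

$$\sum\delta_j\le8\varepsilon b^{i+1},\qquad\sum a_j\le4Ab^{i+1},\tag{7}$$

and the frames at the ends of its steps satisfy the hypothesis of Lemma 5 with $\eta=5\varepsilon b\log R$.

Fix one node at the top of this block. A *$k$-node* is a descendant of it which lies $k$ steps further down.

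**Step 4: New triangles and their anchors.** Let $j^*$ be the last index in the block with $\delta_{j^*}\le1/10$. By (7), at most $80\varepsilon b^{i+1}$ indices of the block come after it. Let $b_1$ be the largest $k$ such that the $k$-nodes have depth at most $j^*$. Then $b_1=b-O(\varepsilon b)$. Put $w'=m_{j^*+1}$. Every $k$-node $\Delta$ satisfies

$$|P_\Delta|\le w'R^{b-k}.\tag{8}$$

A node of depth $j^*$ has at least $r^{2.3}$ children. By the bound in Lemma 4(a), its interior contains at least $w'^3$ vertices with rank within $w'$ of $\mathcal B$. Select $\lceil w'^3\rceil$ of them in every descendant of depth $j^*$ of the fixed node. We work with these triangles from now on. They belong to one band of width at most $3w'$, and by (7) their number is $w'^3R^{gb-O(\varepsilon b)}$.

Put $k^*=\lceil(1-\sqrt\varepsilon)b\rceil$, which is less than $b_1$. Apply Lemma 5 to each triangle and the frames of its $k$-nodes, $k\le b_1$. It gives a vertex whose angle is at least $R^{-O(\varepsilon b)}$, either for all $k\in[0,k^*)$ or for all $k\in[k^*,b_1)$.

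The same interval $[k_1,k_2)$ works for at least half of the triangles. Keep these, and use the vertex just found as the anchor. With $T=k_2-k_1$ we have in both cases

$$T\ge\sqrt\varepsilon\,b/2,\qquad b-k_1=(1+O(\sqrt\varepsilon))\,T.\tag{9}$$

Apply Lemma 6 to the partitions by $k$-node, and by the pair of $k$-node and anchor, for all $k\le b_1$. Then each $k$-node which still has triangles has $w'^3R^{e_k+o(1)}$ triangles and $w'R^{c_k+o(1)}$ anchors. We claim that

$$e_k=g(b-k)+O(\varepsilon b),\qquad -O(\varepsilon b)\le c_k\le b-k.\tag{10}$$

The first statement holds because there are at most $R^{gk+o(1)}$ $k$-nodes, each with at most $R^{g(b-k)+o(1)}$ descendants of depth $j^*$. The upper bound on $c_k$ is (8). For the lower bound, a $b_1$-node has at least $w'^3R^{-O(\varepsilon b)}$ triangles on at most $w'R^{O(\varepsilon b)}$ points. It therefore has at least $w'R^{-O(\varepsilon b)}$ anchors, and so do its ancestors.

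**Step 5: A step at which the anchors spread out.** Within a $k$-node, the triangles with a given anchor lie in $R^{\nu_k+o(1)}$ different $(k+1)$-nodes, where

$$\nu_k=(e_k-c_k)-(e_{k+1}-c_{k+1})\le3 .$$

By (9) and (10),

$$\sum_{k_1\le k<k_2}\nu_k\ \ge\ gT-(b-k_1)-O(\varepsilon b)\ \ge\ (1.4-O(\sqrt\varepsilon))\,T .$$

Let $R^{\sigma_k}$ be the product of the bounds (6) over step $k$. Almost every line meets the shadows of at most $R^{\sigma_k}$ of the $(k+1)$-nodes below a given $k$-node. By (7) and (9),

$$\sum_{k_1\le k<k_2}\sigma_k\le(1.35+O(\sqrt\varepsilon))\,T .$$

For small $\varepsilon$ the sum of the differences $\nu_k-\sigma_k$ is at least $0.04\,T$. Hence at least $T/100$ indices satisfy $\nu_k\ge\sigma_k+0.01$.

By (7), the area drops by more than $R^{1600Ab/T+o(1)}$ in at most $T/400$ steps. Also $1600Ab/T\le3200A/\sqrt\varepsilon<\varepsilon b$, since $b$ is large. So we can choose $k\in[k_1,k_2)$ such that

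$$\nu_k\ge\sigma_k+0.01,\qquad b-k\ge T/400,\tag{11}$$

and the area drops by a factor of at most $R^{\varepsilon b}$ in step $k$.

**Step 6: The contradiction.** Fix a $k$-node $\Delta$ which still has triangles. For each of its anchors, apply Lemma 3 to the shadows of the $(k+1)$-nodes containing triangles with that anchor. The hypothesis holds by (11), since $R^{0.01}$ is a positive power of $\rho$.

Each anchor receives a triple of $(k+1)$-nodes. There are at most $R^{9+o(1)}$ triples, so one of them serves a fraction $R^{-9-o(1)}$ of the anchors. Fix a map $\phi$ for this triple.

A change of coordinates $(x,y)\mapsto(Ux,\ y-\langle s_0,x\rangle)$, with a suitable matrix $U$ and slope $s_0$, acts on slopes as $\phi$ and preserves ranks. The area bound of Lemma 3 and the argument for (4) show that the new frame is within $O(\varepsilon b)\log R$ of the frame of $\Delta$. So all angles at anchors are at least $1/\Lambda$, with $\Lambda=R^{O(\varepsilon b)}$.

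The condition number of $U$ is bounded by a fixed power of $\rho$, and the original coordinates are integers bounded by $\rho^K$. Hence there are only $\rho^{o(1)}$ types.

We apply Lemma 2 to $P_\Delta$. Here

$$cD\ge w'^3R^{e_k-\nu_k-9-o(1)}\ge w'^3R^{e_k-13}.$$

Using (8) and $13\le\varepsilon b$, we obtain

$$e_k\le\tfrac{12}{5}(b-k)+O(\varepsilon b).$$

Together with (9), (10) and (11) this gives $g-12/5=O(\sqrt\varepsilon)$, with an absolute constant. This is false for small $\varepsilon$. Hence $g\le12/5$. q.e.d.

## 4 Algorithms and Conclusions

We return to the location problem. General position is no longer assumed.

**Theorem 2** *Fix $K,\varepsilon>0$. Let $M$ facilities of equal weight in $\mathbb R^3$ have integer coordinates of absolute value at most $M^K$. In expected time $O(M^{12/5+\varepsilon})$ one can compute a list of $O(M^{12/5+\varepsilon})$ planes which contains a median plane for every norm, together with the sum in (1) for each listed plane. For a given norm, a median plane is then found with one evaluation of $\gamma^\circ$ per plane.*

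<u>Proof:</u> The coplanar case is trivial. Otherwise, after doubling all facilities, we may assume that $M$ is even. Let

$$Z=\operatorname{conv}\Big\{\sum_m\omega_mEx_m:\ \omega_m=\pm1,\ \sum_m\omega_m=0\Big\}.$$

Its support function is $h_Z(u)=\min_\beta\sum_m|\langle u,Ex_m\rangle-\beta|$. By (1) the optimal value is $\min_uh_Z(u)/\gamma^\circ(u)$. This is the largest factor by which the unit ball can be scaled and still lie in $Z$. The minimum is therefore attained at a facet normal of $Z$.

*The candidates.* Replace $Ex_m$ by $Ex_m+\tau(m,m^2,m^3)$. The orientation determinants of four points, and of the projections of three points, are polynomials in $\tau$. Their leading coefficients are non-zero Vandermonde determinants, and all coefficients are integers bounded by a fixed power of $M$. So their signs are constant and non-zero on $(0,\tau_0]$, where $1/\tau_0$ is a suitable integer power of $M$. After scaling, Theorem 1 applies to the perturbed set at $\tau=\tau_0$.

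The facets of the perturbed polytope $Z(\tau)$ are translates of $\pm2$ times the triangles of rank $M/2-2$ or $M/2-1$. The corresponding triples of indices do not depend on $\tau\in(0,\tau_0]$. As $\tau\to0$, each facet of $Z$ is covered by the limits of these finitely many facets. One of the limits meets it in positive area and is therefore parallel to it.

The original facilities of that triple span a plane with at most $M/2$ facilities on each side. This plane is optimal among the planes with the same normal. Hence it suffices to list the perturbed triples of the two middle ranks whose original facilities are affinely independent.

*The enumeration.* Put $r=M^\delta$ for a small constant $\delta>0$. Build the tree of Lemma 4(a) for the perturbed set and these two ranks, until $m\le r^2$. Treat the leaves by brute force.

At each node, sample again until the sample has size $\tilde O(r)$ and has the first property in the proof of Lemma 4. That property can be certified by checking that each segment between two vertices of a cell is properly crossed by at most $m/(12r)$ planes. For a large constant $C_1$, a sample passes this test with probability at least $1/2$. Keep a cell if one chosen point of it has rank in $\mathcal B^+$. This only widens the band in the estimate by a constant factor.

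A node costs $m\,r^{O(1)}$ operations. By Theorem 1, used as in $(*)$, its expected number of children is at most $r^{12/5+o(1)}$. The depth is bounded, so all numbers have $O(\log M)$ bits and the expected total time is $M^{12/5+O(\delta)}$.

At each node we also store the number, and the sum of the original coordinates, of the facilities whose dual planes pass below it. At the leaves this gives the same data for each listed triple. The perturbation preserves non-zero orientations, and facilities on a listed plane contribute nothing to (1). So the sum in (1) is obtained in constant time per plane. q.e.d.

Facilities with positive integer weights can be repeated. Theorem 2 then holds with $M$ replaced by the total weight.

Counting halving planes cannot be avoided if one list is to serve all norms. Let $z$ be a relative interior point of a facet of $Z$, and take $\operatorname{conv}(\frac12Z\cup\{z,-z\})$ as the unit ball. Then every median plane is parallel to that facet.

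The bound on the coordinates is used for the number of types in Lemma 2, for the pigeonholing in Step 2, and for the bound (5) on the shrinking of the shadows. It remains open whether the exponent $12/5$ holds for arbitrary real coordinates.
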